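\documentclass[a4paper,11pt]{article}

\usepackage[top=2cm,bottom=2cm,left=2cm,right=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb{R}}

\title{Optimal order of invasiveness of analytic control based continuation algorithms for weakly nonlinear autonomous oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how close to non-invasive a continuation controller with $n$ internal states can be, on a single degree of freedom oscillator with an analytic nonlinearity of size $\epsilon\to0$. We consider the periodic steady states of all controllers given by real analytic differential equations with bounded gains. This includes phase-locked loops and adaptive filters, but not delayed or sampled feedback. For a short arclength step along an unstable branch, with gains that do not depend on the system, the invasiveness is at least of order $\epsilon^{n+1}$. This holds for almost every perturbation of the oscillator by a small linear damping and a polynomial stiffness of high enough degree. An explicit controller with simple tuning rules attains this order, and fitting the gains to the system can save at most one more power of $\epsilon$. In the same generic sense, derivative feedback with a gain of order $\epsilon$ cannot do better than $\epsilon^2$, with any fixed number of adaptive filters. The five states of the controller of Gourc et al.\ therefore give $\epsilon^2$ at best, whereas the optimum for five states is $\epsilon^6$.
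\end{abstract}

\section{Introduction}

Control based continuation uses feedback to observe the unstable periodic responses of an experiment \cite{sieber2008}. Its output is a bifurcation diagram of the uncontrolled system only to the extent that the control action vanishes in the steady state. The first algorithms enforced this by Newton iterations, and derivative free variants followed \cite{barton2013,raze2024}. For self-excited oscillators, Gourc, Caron, Silva, Vergez and Cochelin \cite{gourc2025} combined a derivative feedback, a phase-locked loop and the arc controller of \cite{raze2024} into a system of five differential equations. They showed that it is non-invasive at the level of the averaged equations and obtained tuning rules that do not involve the system. Their simulations display a remaining error, due to higher harmonics, for which they suggest adaptive filters as a remedy.

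Adaptive filters are a standard way of treating a finite number of harmonics \cite{abeloos2021,hippold2024}. Experiments show that some invasiveness survives a harmonic truncation. In \cite{renson2019} part of it is traced to harmonics beyond the seven that are cancelled, and in \cite{raze2024} it is observed near superharmonic resonances in spite of the filters. Each additional harmonic costs two states, and one may ask whether this is a good use of them.

Exact non-invasiveness is available in other settings. It is obtained for equilibria by integral action \cite{siettos2004,panagiotopoulos2022}, and for periodic orbits by sampling on a Poincar\'e section \cite{ogy1990} or by a delay equal to the period \cite{pyragas1992}. Adaptive control has been used when the nonlinearity is known up to finitely many coefficients \cite{li2022}. The known limitations, such as those of \cite{dewolff2021}, concern the stability of particular schemes. The closest negative result that we know belongs to output regulation: Bin, Astolfi and Marconi \cite{bin2023} give a problem in which no smooth finite dimensional regulator achieves exact regulation under all small continuous perturbations. There the regulator must generate an unknown signal. Here it must only fall silent, which an open loop does perfectly, so any obstruction has to come from the need to stabilize. We know of no earlier bound that relates invasiveness to the size of the controller.

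The purpose of this paper is to prove such a bound and to show that it is sharp, in the weakly nonlinear setting of \cite{gourc2025} and for analytic controllers with bounded gains. For a short arclength step on an unstable branch of a generic oscillator, and gains independent of the system, the best possible invasiveness with $n$ states is of order $\epsilon^{n+1}$ (Theorems \ref{th:upper} and \ref{th:lower}). The lower bound rests on two facts. A controller with $n$ states that removes an instability of rate $\epsilon$ must react to disturbances with a gain of order at least $\epsilon^n$. If it is analytic, it cannot hide this reaction from all the harmonics of a polynomial stiffness of high degree. The first fact is derived from a periodic version of the classical interpolation constraint at an unstable pole \cite{doyle1992}. The second is a dimension count in the spirit of the internal model principle. The controller that attains the bound is built from familiar parts.

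Section \ref{sec:problem} defines the class of controllers and the invasiveness, and describes the new controller. Section \ref{sec:theory} contains its tuning rules, the lower bound, and a discussion of the assumptions. Section \ref{sec:example} compares it with the controller of \cite{gourc2025} on a generalized Van der Pol oscillator.

\section{Problem statement and design of the controller}\label{sec:problem}

The system under test is
\begin{equation}\label{eq:plant}
\ddot x+x=\epsilon g(x,\dot x,\mu)+u,
\end{equation}
where $g$ is real analytic on $\R^3$, $\mu$ is the bifurcation parameter and $u$ is the control force. No symmetry of $g$ is needed. We write $v=\dot x$, $x=a\sin\phi$, $v=a\cos\phi$, and denote the total force by $f=\epsilon g+u$. Then
\begin{equation}\label{eq:polar}
\dot a=f\cos\phi,\qquad \dot\phi=1-\frac{f}{a}\sin\phi .
\end{equation}
To first order in $\epsilon$, the bifurcation diagram is the zero set of
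\begin{equation}
f_1(a,\mu)=\frac1{2\pi}\int_0^{2\pi}g(a\sin\phi,a\cos\phi,\mu)\cos\phi\,d\phi .
\end{equation}
As in \cite{raze2024,gourc2025}, a continuation step looks for an intersection of this set with the circle
\begin{equation}\label{eq:circle}
\mu_c(\eta)=\mu_0+\Delta\cos\eta,\qquad G(\eta)=G_0+\Delta\sin\eta .
\end{equation}
We fix an intersection $(\tilde\mu,\tilde a)=(\mu_c(\tilde\eta),G(\tilde\eta))$ with $\tilde a>0$, and assume throughout that it is transversal:
\begin{equation}\label{eq:sigma}
\sigma=f_{1a}G_\eta+f_{1\mu}\mu_\eta\neq0,\qquad G_\eta=\tilde\mu-\mu_0,\quad \mu_\eta=G_0-\tilde a .
\end{equation}
Here $f_{1a}$ and $f_{1\mu}$ are the partial derivatives of $f_1$ at this point. Folds, where $f_{1a}=0$, are allowed.

\subsection{Analytic controllers}

An \emph{analytic controller} with $n\geq1$ states and $d\geq0$ adjustable gains is a system
\begin{equation}\label{eq:general}
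\dot z=F(x,v,z,\kappa,\epsilon),\qquad u=U(x,v,z,\kappa,\epsilon),\qquad \mu=M(x,v,z,\kappa,\epsilon).
\end{equation}
The gains $\kappa$ lie in a compact box $\mathcal K\subset\R^d$. The functions $F,U,M$ are real analytic on a neighborhood of $\mathcal D\times\mathcal K\times[0,\epsilon_0]$, where $\mathcal D$ is an open subset of $(\R^2\setminus\{0\})\times\R^n$. Some components of $z$ may be angles. In that case $F,U,M$ are $2\pi$-periodic in them, and periodicity and compactness are understood modulo $2\pi$. The states need not be slow. The controller of \cite{gourc2025} has this form with $n=5$, and it keeps this form when adaptive filters are added.

A \emph{cycle} is a periodic solution of Eqs.~(\ref{eq:plant}, \ref{eq:general}) along which $|f|\leq a/2$ and $\phi$ increases by $2\pi$ per period. With primes for derivatives in $\phi$, it is a $2\pi$-periodic solution $Z=(a,z)$ of
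\begin{equation}\label{eq:Z}
Z'=V(\phi,Z,f)=\frac{a}{a-f\sin\phi}\begin{pmatrix}f\cos\phi\\ F\end{pmatrix},\qquad f=\epsilon g(x,v,M)+U .
\end{equation}
Its $n+1$ multipliers are the eigenvalues of the monodromy matrix of this equation. We call $\Psi(\phi,a,f)$ the first component of $V$, and note the identity
\begin{equation}\label{eq:Psi}
\Psi(\phi,a,f)-\Psi(\phi,a,f^0)=\frac{a^2(f-f^0)\cos\phi}{(a-f\sin\phi)(a-f^0\sin\phi)} .
\end{equation}

\subsection{Invasiveness}

At the end of a step, the experimenter reports the cycle as a limit cycle of the uncontrolled system at some constant parameter value $\bar\mu$. We measure the error of this statement in two ways, using the maximum norm $\|\cdot\|$ over a period:
\begin{itemize}
\item the \emph{residual force} $r=\ddot x+x-\epsilon g(x,\dot x,\bar\mu)$, which equals $u$ if $\mu\equiv\bar\mu$;
\item the \emph{waveform error} $\delta=\inf\|a-a_*\|$, the infimum being taken over the cycles $a_*(\phi)$ of Eq.~(\ref{eq:plant}) with $u=0$ and $\mu=\bar\mu$. If there is none, $\delta=\infty$.
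\end{itemize}

\begin{definition}
A \emph{locked sequence} consists of values $\epsilon\to0^+$ and, for each of them, gains $\kappa\in\mathcal K$, a cycle and a number $\bar\mu$. We require that the cycles stay in a common compact subset of $\mathcal D$, that they have no multiplier outside the closed unit disc, and that
\[
\|a-\tilde a\|+\|\mu-\tilde\mu\|+|\bar\mu-\tilde\mu|\to0 .
\]
\end{definition}

\subsection{Filtered amplitude controller}

The controller that will turn out to be optimal does not synthesize a target waveform. It spends $m=n-1$ states on smoothing the instantaneous amplitude $y_0=a=\sqrt{x^2+v^2}$, and the last state on the arc angle:
\begin{equation}\label{eq:new}
\begin{array}{l}
\dot y_j=\omega_c(y_{j-1}-y_j),\quad j=1,\dots,m,\qquad e=y_m-G(\eta),\\[2pt]
\dot\eta=2K_i\,e\cos^2\phi,\qquad u=-K_d\,e\cos\phi,\qquad \mu=\mu_c(\eta).
\end{array}
\end{equation}
Since $\cos\phi=v/a$, this is an analytic controller, and it needs no phase loop. Driving the parameter by an integral of the control error follows \cite{siettos2004,panagiotopoulos2022,gourc2025}. The weight $\cos^2\phi$ ensures that, in a steady state, the control force has no net effect on $a$ over a period. The gains are scaled as in \cite{gourc2025}:
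\[
\{K_d,\omega_c,K_i\}=\epsilon\{\bar K_d,\bar\omega_c,\bar K_i\}.
\]

\section{Theoretical analysis}\label{sec:theory}

\subsection{Averaged equations}

For the controller (\ref{eq:new}), Eq.~(\ref{eq:Z}) reads $Z'=\epsilon W(\phi,Z,\epsilon)$ with $W$ analytic. Let $\overline W$ be the mean of $W(\phi,Z,0)$ over $\phi$. The averaged system $Z'=\epsilon\overline W(Z)$ is
\begin{equation}\label{eq:avg}
a'=\epsilon f_1(a,\mu_c(\eta))-\frac{K_d}{2}e,\qquad y_j'=\omega_c(y_{j-1}-y_j),\qquad \eta'=K_ie .
\end{equation}
The return map of the exact equation is $Z\mapsto Z+2\pi\epsilon(\overline W(Z)+O(\epsilon))$, where the remainder is $O(\epsilon)$ together with its derivative. Suppose that the eigenvalues $s_j$ of the Jacobian of $\overline W$ at a fixed point have negative real parts. By the implicit function theorem, the exact equation then has a cycle within $O(\epsilon)$ of this point. Its multipliers are $1+2\pi\epsilon(s_j+o(1))$, so it is exponentially stable for small $\epsilon$.

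\subsection{Uncontrolled system}

For $u=0$ and constant $\mu$, the return map of the amplitude is
\begin{equation}\label{eq:return}
a\mapsto a+2\pi\epsilon D(a,\mu,\epsilon),\qquad D(a,\mu,0)=f_1(a,\mu),
\end{equation}
with $D$ analytic. The limit cycle is therefore unstable when $f_{1a}>0$.

The sign of $\sigma G_\eta$ will matter below. It is positive when $f_1$ increases with the amplitude along the circle. Suppose that $(\mu_0,G_0)$ and $(\tilde\mu,\tilde a)$ lie on the same piece of unstable branch, which is a graph $a=\hat a(\mu)$ with slope $-f_{1\mu}/f_{1a}$. Equation (\ref{eq:sigma}) then gives
\begin{equation}\label{eq:sign}
\sigma G_\eta=f_{1a}\,(\tilde\mu-\mu_0)^2\left(1+\frac{d\hat a}{d\mu}(\tilde\mu)\,\frac{\hat a(\tilde\mu)-\hat a(\mu_0)}{\tilde\mu-\mu_0}\right).
\end{equation}
Thus $\sigma G_\eta>0$ for every short enough step from a point of an unstable branch, and for steps of any length where $\hat a$ is monotone.

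\subsection{Controlled system}

We write $\osc y=\max y-\min y$ for the oscillation of a periodic signal.

\begin{theorem}\label{th:upper}
Let $n\geq1$ and assume Eq.~(\ref{eq:sigma}). Choose gains such that
\begin{equation}\label{eq:rules}
\bar K_d>\max(0,2f_{1a}),\qquad \bar\omega_c>\frac{n-1}{2}\bar K_d,\qquad \bar K_i\sigma<0,
\end{equation}
with $|\bar K_i|$ below a positive threshold that does not depend on $\epsilon$. For all small $\epsilon>0$, the controller (\ref{eq:new}) has an exponentially stable cycle within $O(\epsilon)$ of $a=y_j=\tilde a$, $\eta=\tilde\eta$. There is $\bar\mu=\tilde\mu+O(\epsilon)$ for which
\[
\|u\|+\|\mu-\bar\mu\|+\|r\|+\delta=O(\epsilon^{n+1}).
\]
\end{theorem}

\subsubsection{Fixed point and stability}

\begin{lemma}\label{lem:roots}
Let $m\geq0$, $K>\max(0,\lambda)$ and $\omega>mK$. All the roots of $(s-\lambda)(1+s/\omega)^m+K$ have negative real parts.
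\end{lemma}

\begin{proof}
Put $L(s)=(1+s/\omega)^{-m}$. On the half plane $\operatorname{Re}s\geq0$ we have $|dL/ds|\leq m/\omega$, and a root there satisfies $s-\lambda+KL(s)=0$. Taking imaginary parts gives
\[
|\operatorname{Im}s|=K\,|\operatorname{Im}(L(s)-L(\operatorname{Re}s))|\leq \frac{mK}{\omega}|\operatorname{Im}s| ,
\]
so $s$ is real. But $s-\lambda+KL(s)$ is increasing on $[0,\infty)$ and equals $K-\lambda>0$ at $s=0$.
\end{proof}

The point $a=y_j=\tilde a$, $\eta=\tilde\eta$ is a fixed point of Eq.~(\ref{eq:avg}). Its eigenvalues are $\epsilon s$, where
\begin{equation}\label{eq:char}
(s-f_{1a})(s+\bar K_iG_\eta)\left(1+\frac{s}{\bar\omega_c}\right)^m+\frac{\bar K_d}{2}s-\bar K_if_{1\mu}\mu_\eta=0 .
\end{equation}
For $\bar K_i=0$, the left hand side is $s$ times the polynomial of Lemma \ref{lem:roots} with $\lambda=f_{1a}$ and $K=\bar K_d/2$. For small $\bar K_i$, the roots of that polynomial stay in the left half plane, and the simple root at the origin moves to
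\[
s=\frac{2\bar K_i\sigma}{\bar K_d-2f_{1a}}+O(\bar K_i^2)<0 .
\]
This gives the stable cycle of Theorem \ref{th:upper}. Its period is $T=2\pi+O(\epsilon)$.

\subsubsection{Invasiveness}\label{sec:ripple}

We now work with the exact equations. Equation (\ref{eq:polar}) gives $\osc a=O(\epsilon)$. At an extremum of $y_j$ we have $y_j=y_{j-1}$, so the range of $y_j$ lies in that of $y_{j-1}$. Hence $|\dot y_j|\leq\omega_c\osc y_{j-1}$ and $\osc y_j\leq T\omega_c\osc y_{j-1}$, which yields
\begin{equation}\label{eq:osc}
\osc y_j=O(\epsilon^{j+1}).
\end{equation}
Since $\eta$ is periodic,
\begin{equation}\label{eq:mean}
\int_0^Te\cos^2\phi\,dt=0 .
\end{equation}
In particular $e$ vanishes somewhere, and
\[
\|e\|\leq\osc y_m+\Delta\osc\eta\leq\osc y_m+2T\Delta|K_i|\,\|e\| .
\]
It follows that $\|e\|=O(\epsilon^n)$, and that $\|u\|$ and $\osc\mu$ are $O(\epsilon^{n+1})$.

Let $\mu_1$ be the value of $\mu$ at $\phi=0$. By Eq.~(\ref{eq:Psi}),
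\[
a'=\Psi(\phi,a,\epsilon g(x,v,\mu_1))+w,\qquad w=u\cos\phi+O(\epsilon^{n+2}).
\]
As $d\phi=(1+O(\epsilon))dt$, Eq.~(\ref{eq:mean}) gives $\int_0^{2\pi}w\,d\phi=O(\epsilon^{n+2})$. Let $a_1$ be the uncontrolled solution at $\mu_1$ with $a_1(0)=a(0)$. The uncontrolled equation has Lipschitz constant $O(\epsilon)$. Gronwall's inequality therefore gives $a-a_1=O(\epsilon^{n+1})$ on $[0,2\pi]$, and one more integration gives
\[
a(2\pi)-a_1(2\pi)=\int_0^{2\pi}w\,d\phi+O(\epsilon^{n+2})=O(\epsilon^{n+2}).
\]
Since $a(2\pi)=a(0)$, this means that $D(a(0),\mu_1,\epsilon)=O(\epsilon^{n+1})$ in Eq.~(\ref{eq:return}). The gradient of $f_1$ is nonzero by Eq.~(\ref{eq:sigma}), so $D(\cdot,\cdot,\epsilon)$ has a zero $(a_*(0),\bar\mu)$ within $O(\epsilon^{n+1})$ of $(a(0),\mu_1)$. The corresponding uncontrolled cycle satisfies $\|a-a_*\|=O(\epsilon^{n+1})$, and $r=u+O(\epsilon^{n+2})$. This proves Theorem \ref{th:upper}. \qed

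\subsection{Arbitrary controllers}

A controller may contain an exact model of one particular oscillator, so a lower bound has to allow for some uncertainty. We add an unknown linear damping and an unknown stiffness:
\begin{equation}\label{eq:family}
g_P=g+qv+\sum_{j=1}^Np_jx^{2j+1},\qquad P=(q,p_1,\dots,p_N).
\end{equation}
The averaged function becomes $f_1+qa/2$, which does not depend on $p=(p_1,\dots,p_N)$. For $|q|\leq q_0$, with $q_0>0$ small, the intersection with the circle continues to a point $(\tilde\mu(q),\tilde a(q))$, analytic in $q$. We take $q_0$ so small that the signs of $f_{1a}$, $\sigma$ and $G_\eta$, when they are nonzero, do not change. From now on these quantities, and locked sequences, refer to $g_P$ and to this point. Implicit differentiation gives
\begin{equation}\label{eq:dmu}
\frac{d\tilde\mu}{dq}=-\frac{\tilde a\,\mu_\eta}{2\sigma}.
\end{equation}

\begin{theorem}\label{th:lower}
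Assume that $f_{1a}>0$ and $\sigma\neq0$. Take any analytic controller with $n$ states and $d$ adjustable gains, and let $N\geq2n+d+4$. For Lebesgue almost every $P\in(-q_0,q_0)\times\R^N$, every locked sequence satisfies
\begin{equation}\label{eq:lower}
\liminf\ \epsilon^{-k}\min(\|r\|,\delta)>0
\end{equation}
in each of the following cases.
\begin{itemize}
\item[(a)] $k=n+1$, if $\sigma G_\eta>0$ and the gains follow a fixed schedule $\kappa(\epsilon)$ that does not depend on $P$. The schedule may be any convergent power series in a root of $\epsilon$.
\item[(b)] $k=n+2$, for any gains in $\mathcal K$, which may depend on $P$ and $\epsilon$ in an arbitrary way.
\item[(c)] $k=2$, for any gains in $\mathcal K$, if $\partial M/\partial v=0$ and $|\partial U/\partial v|\geq C\epsilon$ with a constant $C>0$.
\end{itemize}
\end{theorem}

Equation (\ref{eq:char}) does not involve $p$, and the stability of its roots persists for small $q$. One set of gains in Eq.~(\ref{eq:new}) therefore achieves $O(\epsilon^{n+1})$ for all $p$ and all small $q$, and the exponent in (a) is optimal.

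Case (c) covers the controller of \cite{gourc2025}, for which $\partial U/\partial v$ is minus the derivative gain. It also covers any enrichment of its target by adaptive filters driven by the displacement. The degree $2N+1$ grows with the number of filters, so (c) does not prevent them from helping on a fixed polynomial model of low degree.

The proof is by contradiction and takes three steps. We fix one of the cases (a), (b), (c), with its exponent $k\geq2$.

\subsubsection{An analytic family of cycles}

The first step replaces sequences by a family that can be differentiated. We use standard facts on globally subanalytic sets and maps, called \emph{definable} for short \cite{dries1996,valette2025}.
\begin{itemize}
\item[(S1)] Semialgebraic sets are definable, and so is the restriction to a closed box of a function that is analytic near this box. Definability is preserved by finite unions, complements, products and projections, hence by formulas with quantifiers over real variables.
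\item[(S2)] A definable set with empty interior has measure zero. A bounded definable function of $\epsilon>0$ has a limit as $\epsilon\to0$.
\item[(S3)] From a definable family of nonempty sets, one can select a point of each set by a definable map.
\item[(S4)] If $B$ is an open box and $\xi(P,\epsilon)$ is bounded and definable on $B\times(0,\epsilon_1)$, there are an open box $B'\subset B$, an integer $\ell\geq1$ and $\tau_0>0$ such that $\xi(P,\tau^\ell)$ extends analytically from $\tau>0$ to $B'\times(-\tau_0,\tau_0)$.
\end{itemize}
The last fact is the generic case of the Puiseux theorem with parameters \cite{pawlucki1984}; see also \cite[Section 1.8]{valette2025}.

\begin{lemma}\label{lem:family}
Suppose that Eq.~(\ref{eq:lower}) fails for a set of $P$ that is not of measure zero. Then there are a point $P_0$, an integer $\ell\geq1$ and data
\[
\xi(P,\tau)=(Z(0),\bar\mu,\kappa)\in\R^{n+d+2},
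\]
analytic near $(P_0,0)$, with the following properties for $\epsilon=\tau^\ell$.
\begin{itemize}
\item[(i)] For $\tau\geq0$, the solution $Z$ is a cycle with no multiplier outside the closed unit disc. It is analytic in $(\phi,P,\tau)$. In case (a), $\kappa$ does not depend on $P$.
\item[(ii)] At $\tau=0$, $a\equiv\tilde a(q)$ and $\mu\equiv\bar\mu=\tilde\mu(q)$.
\item[(iii)] At $P_0$, the residual $r$ and its first derivatives in $\phi$ and $P$ are $o(\epsilon^k)$, uniformly in $\phi$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose first that the failure is due to $\|r\|$. Take the initial angles in $[0,2\pi]$. Since the open set $\mathcal D$ is exhausted by countably many finite unions of closed boxes, we may assume that all the offending cycles stay, for $0\leq\phi\leq2\pi$, in one such union $\mathcal Q\subset\mathcal D$. In the same way, we may assume that $P$ and $\bar\mu$ lie in fixed closed boxes.

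Let $\mathcal S$ be the set of $(P,\epsilon,\xi)$ within these bounds, with $0\leq\epsilon\leq\epsilon_1$ and $\epsilon_1$ small, that define a cycle in $\mathcal Q$ with no multiplier outside the closed unit disc. In case (a) we also impose $\kappa=\kappa(\epsilon)$. All these conditions are closed, and the denominator of Eq.~(\ref{eq:Z}) is at least $a/2$, so $\mathcal S$ is compact. Solutions of an analytic equation are analytic in their data. We can thus cover $\mathcal S$ by finitely many closed boxes near which $Z$ is analytic in $\phi\in[0,2\pi]$ and in $(P,\epsilon,\xi)$. By (S1), $\mathcal S$ is definable, and so is the following function on its part $\epsilon>0$:
\[
\Theta=\|a-\tilde a(q)\|+\|\mu-\tilde\mu(q)\|+|\bar\mu-\tilde\mu(q)|+\epsilon^{-k}\|r\| .
\]
Let $\Theta_0(P,\epsilon)$ be the smaller of $1$ and the minimum of $\Theta$ over $\xi$. It equals $1$ if no $\xi$ is available.

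For an offending $P$ we have $\liminf_{\epsilon\to0}\Theta_0=0$, hence $\lim_{\epsilon\to0}\Theta_0=0$ by (S2). So there is an integer $j$ for which the definable set
\[
\{P:\ \lim_{\epsilon\to0}\Theta_0=0,\ \ \Theta_0<1\text{ for }\epsilon<1/j\}
\]
has positive measure. By (S2) it contains an open box. On this box, select a minimizer $\xi(P,\epsilon)$ by (S3), apply (S4), and take $P_0\in B'$. The limit at $\tau=0$ belongs to $\mathcal S$ by compactness. This gives (i), and $\Theta\to0$ gives (ii). The analytic function $r(\phi,P,\tau)$ is $o(\tau^{k\ell})$ for each $(\phi,P)$. It is therefore divisible by $\tau^{k\ell+1}$, which gives (iii).

If the failure is due to $\delta$, we add to the data the initial value $a_*(0)\in[\tilde a/2,2\tilde a]$ of an uncontrolled cycle at $\bar\mu$, and replace $\|r\|$ by $\|a-a_*\|$ in $\Theta$. The same argument shows that $a-a_*$ is divisible by $\tau^{k\ell+1}$, and hence so is $a'-a_*'$. Subtract the equations for $a$ and $a_*$, and use Eq.~(\ref{eq:Psi}) with $f-f^0=r$. We find that $r\cos\phi$ is divisible by $\tau^{k\ell+1}$. By continuity of its Taylor coefficients, so is $r$. The extra datum $a_*(0)$ can now be dropped.
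\end{proof}

\subsubsection{The gain required for stability}

We consider the family of Lemma \ref{lem:family} at $P=P_0$, as $\tau\to0^+$. The letter $C$ denotes positive constants that do not depend on $\tau$. We split the force as $f=f^0+R$, where
\begin{equation}
f^0=\epsilon g_P(x,v,\bar\mu),\qquad R=U+\epsilon\left[g(x,v,M)-g(x,v,\bar\mu)\right].
\end{equation}
The function $R$ does not involve $P$ explicitly, and its value along the cycle is $r$. In particular $f=O(\epsilon)$ on the cycle.

Add a small force $\zeta(\phi)$ to $f$ and linearize Eq.~(\ref{eq:Z}) about the cycle, with $\bar\mu$ and $\kappa$ fixed. The variations $Y$ of $Z$ and $w$ of $R$ satisfy
\begin{equation}\label{eq:lin}
Y'=A(\phi)Y+b(\phi)\zeta,\qquad w=c(\phi)Y,
\end{equation}
with $2\pi$-periodic coefficients, where $b=\partial V/\partial f$ and $c=\partial R/\partial Z$. Let $\Phi(\phi,s)$ be the transition matrix of $A$. The impulse response from $\zeta$ to $w$ and its size are
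\begin{equation}
h(\phi,s)=c(\phi)\Phi(\phi,s)b(s),\qquad H=\max_{I\times I}|h|,\qquad I=[0,2\pi(n+2)].
\end{equation}

\begin{lemma}\label{lem:gain}
In each of the cases (a), (b), (c), we have $H\geq C\epsilon^{k-1}$ for small $\tau>0$.
\end{lemma}

\begin{proof}
The first component of Eq.~(\ref{eq:lin}) is
\begin{equation}\label{eq:first}
Y_1'=\alpha Y_1+b_1(w+\zeta),\qquad b_1=\frac{\partial\Psi}{\partial f},\qquad \alpha=\frac{\partial\Psi}{\partial a}+b_1\frac{\partial f^0}{\partial a}.
\end{equation}
Here $b_1=\cos\phi+O(\epsilon)$ and $\partial\Psi/\partial a=O(f^2)=O(\epsilon^2)$. Therefore
\[
\Lambda=\exp\int_0^{2\pi}\alpha\,d\phi=1+2\pi\epsilon\,(f_{1a}+o(1))>1 .
\]
We put
\[
\psi(\phi)=\exp\Big(-\int_0^\phi\alpha\Big),\qquad \langle\zeta\rangle=\frac1{2\pi}\int_0^{2\pi}\psi\,b_1\,\zeta\,d\phi ,
\]
and note that $\psi b_1\to\cos\phi$.

Let $\chi(\lambda)=\sum_{j=0}^{n+1}\chi_j\lambda^j$ be the monic characteristic polynomial of $\Phi(2\pi,0)$. It is real, and each root $\lambda_j$ has $|\lambda_j|\leq1$. Hence $|\Lambda-\lambda_j|\geq\Lambda-1$ and $|\Lambda-\lambda_j|\geq|1-\lambda_j|$, so that
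\begin{equation}\label{eq:chi}
\chi(\Lambda)\geq C\epsilon^{n+1},\qquad 0\leq\chi(1)\leq\chi(\Lambda),\qquad \sum_j|\chi_j|\leq2^{n+1}.
\end{equation}
The matrix $\Phi(\phi+2\pi,\phi)$ is similar to $\Phi(2\pi,0)$. By variation of constants and the Cayley--Hamilton theorem, every solution of Eq.~(\ref{eq:lin}) satisfies
\begin{equation}\label{eq:N}
\sum_j\chi_j\,w(\phi+2\pi j)=\mathcal N\zeta(\phi):=\sum_j\chi_j\int_\phi^{\phi+2\pi j}h(\phi+2\pi j,s)\,\zeta(s)\,ds .
\end{equation}
The linear operator $\mathcal N$ obeys
\begin{equation}\label{eq:Nbound}
|\langle\mathcal N\zeta\rangle|\leq CH\max_I|\zeta| .
\end{equation}

\emph{Case (b).} We test with the growing force $\zeta_\Lambda=\Lambda^{\phi/2\pi}v(\phi)$. Since $\Lambda$ is not a multiplier, Eq.~(\ref{eq:lin}) has a solution with $Y(\phi+2\pi)=\Lambda Y(\phi)$. For this solution, Eq.~(\ref{eq:N}) reads $\mathcal N\zeta_\Lambda=\chi(\Lambda)w$. Moreover $\psi Y_1$ is periodic, and its derivative is $\psi b_1(w+\zeta_\Lambda)$ by Eq.~(\ref{eq:first}). Thus $\langle w\rangle=-\langle\zeta_\Lambda\rangle$, and
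\begin{equation}\label{eq:test1}
\langle\mathcal N\zeta_\Lambda\rangle=-\chi(\Lambda)\left(\frac{\tilde a}{2}+o(1)\right).
\end{equation}
With Eqs.~(\ref{eq:chi}, \ref{eq:Nbound}), this gives $H\geq C\epsilon^{n+1}$.

\emph{Case (a).} The gains do not depend on $q$. The periodic function $Y=\partial Z/\partial q$ therefore solves Eq.~(\ref{eq:lin}) with $\zeta=\epsilon v$, and Eq.~(\ref{eq:N}) reads $\epsilon\mathcal Nv=\chi(1)w$. Differentiating $r=R$ along the family gives
\[
w=\frac{\partial r}{\partial q}+\epsilon\,\frac{\partial g}{\partial\mu}(x,v,\bar\mu)\,\frac{\partial\bar\mu}{\partial q}.
\]
By Lemma \ref{lem:family}, $\partial r/\partial q=o(\epsilon)$ and $\partial\bar\mu/\partial q\to d\tilde\mu/dq$. Using Eq.~(\ref{eq:dmu}), we obtain
\begin{equation}\label{eq:test2}
\langle\mathcal Nv\rangle=-\chi(1)\left(\frac{\tilde a}{2}\,\frac{f_{1\mu}\mu_\eta}{\sigma}+o(1)\right).
\end{equation}
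Subtracting Eq.~(\ref{eq:test1}), with $\rho=\chi(1)/\chi(\Lambda)\in[0,1]$, gives
\[
\langle\mathcal N(v-\zeta_\Lambda)\rangle=\chi(\Lambda)\,\frac{\tilde a}{2}\left(1-\rho\,\frac{f_{1\mu}\mu_\eta}{\sigma}+o(1)\right).
\]
The affine function $1-\rho f_{1\mu}\mu_\eta/\sigma$ equals $1$ at $\rho=0$ and $f_{1a}G_\eta/\sigma>0$ at $\rho=1$. The right hand side is thus at least $C\epsilon^{n+1}$. The left hand side is $O(\epsilon H)$, because $v-\zeta_\Lambda=O(\epsilon)$ on $I$. Hence $H\geq C\epsilon^n$.

\emph{Case (c).} Let $R_x,R_v,R_z$ be the partial derivatives of $R$ in the variables $(x,v,z)$. Under a force $f$, the derivative of $R$ with respect to the phase is
\[
\frac{\partial R}{\partial\phi}+cV=\frac{R_xv+R_v(f-x)+R_zF}{1-(f/a)\sin\phi}.
\]
Differentiating this identity in $f$ and evaluating on the cycle gives
\[
h(\phi,\phi)=cb=\frac{aR_v+r'\sin\phi}{a-f\sin\phi}.
\]
Here $r'=o(\epsilon^2)$. Also $R_v=\partial U/\partial v+o(\epsilon)$, since $M$ does not depend on $v$ and $\mu-\bar\mu\to0$. Hence $H\geq C\epsilon$.
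\end{proof}

\subsubsection{Transmission of the harmonics}

The last step shows that an analytic impulse response of finite rank blocks only a few inputs.

\begin{lemma}\label{lem:volterra}
Let $h_0$ be analytic on $I\times I$ and not identically zero. Suppose that all the matrices $(h_0(\phi_i,s_j))_{i,j}$ have rank at most $n+1$. Then the analytic functions $\zeta$ on $I$ such that
\[
\int_0^\phi h_0(\phi,s)\,\zeta(s)\,ds=0\qquad\text{for all }\phi\in I
\]
form a space of dimension at most $n+1$.
\end{lemma}

\begin{proof}
Choose an invertible matrix $(h_0(\phi_i,s_j))$ of maximal size. Bordering it with a further row $\phi$ and a further column $s$ gives a zero determinant. This expresses $h_0(\phi,s)$ as $c_0(\phi)b_0(s)$, with an analytic row $c_0$ and an analytic column $b_0$ of length at most $n+1$.

Since $h_0$ is analytic and nonzero, its derivatives in $\phi$ cannot all vanish on the diagonal. Let $j\geq0$ be the first order for which $c_0^{(j)}(\phi)b_0(\phi)\not\equiv0$, and pick an interior point $\phi_0$ where this function is nonzero. For $\zeta$ as in the statement, put $X(\phi)=\int_0^\phi b_0\zeta$. Differentiating $c_0X=0$ a total of $j+1$ times gives
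\[
(c_0^{(j)}b_0)\,\zeta+c_0^{(j+1)}X=0 .
\]
Near $\phi_0$, this determines $\zeta$ from $X$, and $X'=b_0\zeta$ becomes a homogeneous linear differential equation for $X$. If $X(\phi_0)=0$, then $X$ and $\zeta$ vanish near $\phi_0$, and $\zeta\equiv0$ by analyticity. So the linear map $\zeta\mapsto X(\phi_0)$ is injective.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Suppose that the theorem fails, and take the family of Lemma \ref{lem:family}. At $P_0$, the function $h$ is analytic in $(\phi,s,\tau)$, and it is not identically zero by Lemma \ref{lem:gain}. Hence
\[
h=\tau^{j_0}\left(h_0(\phi,s)+O(\tau)\right),\qquad h_0\not\equiv0,
\]
with $h_0$ analytic, and Lemma \ref{lem:gain} gives $\epsilon\tau^{j_0}\geq C\epsilon^k$. Since $h=[c(\phi)\Phi(\phi,0)][\Phi(0,s)b(s)]$, all its minors of order $n+2$ vanish. The same is then true of $h_0$.

For each small $\tau>0$, the derivative of $\xi$ with respect to $p$ is a linear map from $\R^N$ to $\R^{n+d+2}$. Its kernel has dimension at least $n+2$. Let $\nu$ be a unit vector of this kernel. In the direction $\nu$, the initial condition, the reported parameter and the gains are all stationary. The derivative $Y=\partial_\nu Z$ therefore solves Eq.~(\ref{eq:lin}) with $Y(0)=0$ and $\zeta=\epsilon\sum_j\nu_jx^{2j+1}$, and
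\[
\partial_\nu r(\phi)=\epsilon\int_0^\phi h(\phi,s)\sum_{j=1}^N\nu_j\,x(s)^{2j+1}\,ds .
\]
The left hand side is $o(\epsilon^k)$, uniformly in $\nu$ and $\phi$, by Lemma \ref{lem:family}. Choose $n+2$ orthonormal vectors in the kernel, and let $\tau\to0$ along a sequence for which they converge. Dividing by $\epsilon\tau^{j_0}$, we obtain $n+2$ orthonormal vectors $\nu$ such that
\[
\int_0^\phi h_0(\phi,s)\sum_{j=1}^N\nu_j\,(\tilde a\sin s)^{2j+1}\,ds=0\qquad\text{for all }\phi\in I .
\]
The functions $(\tilde a\sin s)^{2j+1}$ are linearly independent, so this contradicts Lemma \ref{lem:volterra}.
\end{proof}

\subsection{Role of the assumptions}

The sign condition in case (a) cannot be removed. When it is reversed, feedback through the parameter alone is stabilizing, an idea used in \cite{siettos2004,barton2013}. One can then spend all the states on filtering.

\begin{proposition}\label{prop:param}
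Assume that $f_{1a}>0$ and $\sigma G_\eta<0$. Write the circle near $(\tilde\mu,\tilde a)$ as a graph $\mu=\hat\mu(a)$, and let $K=-f_{1\mu}\mu_\eta/G_\eta$. Use $n$ filter stages as in Eq.~(\ref{eq:new}), with $\bar\omega_c>nK$, and set $u=0$ and $\mu=\hat\mu(y_n)$. For small $\epsilon$ there is an exponentially stable cycle within $O(\epsilon)$ of $a=y_j=\tilde a$. It satisfies $\|r\|=O(\epsilon^{n+2})$ when $\bar\mu$ is the mean value of $\mu$.
\end{proposition}

\begin{proof}
We have $f_{1a}-K=\sigma/G_\eta<0$. The averaged equations have the characteristic polynomial $(s-f_{1a})(1+s/\bar\omega_c)^n+K$, which is stable by Lemma \ref{lem:roots}. Equation (\ref{eq:osc}) gives $\osc\mu=O(\epsilon^{n+1})$, and $r=\epsilon[g(x,v,\mu)-g(x,v,\bar\mu)]$.
\end{proof}

Together with case (b), this settles both signs. At an unstable intersection, and for gains independent of $P$, the optimal exponent of the residual force is $n+1$ if $\sigma G_\eta>0$ and $n+2$ if $\sigma G_\eta<0$. By Eq.~(\ref{eq:sign}), short arclength steps belong to the first case.

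Analyticity cannot be weakened to smoothness, because a smooth controller can imitate the sampling of \cite{ogy1990}. To see this, take $n=2$ in Eq.~(\ref{eq:new}). Multiply the right hand side for $\dot y_1$ by $\gamma_1(\phi)$, and those for $\dot\eta$ and $u$ by $\gamma_2(\phi)$. Here $\gamma_1,\gamma_2\geq0$ are smooth, periodic and supported in disjoint arcs, and $\gamma_1$ and $2\gamma_2\cos^2\phi$ have mean one. The averaged equations are unchanged, so the stable cycle persists. On the second arc $y_1$ is constant, so $\dot e$ is proportional to $e$ and the sign of $e$ cannot change. Periodicity of $\eta$ then forces $e=0$ on this arc, so that $u\equiv0$ and $\mu$ is constant. The escape consists in switching the measurement and the action off during whole intervals, which an analytic law cannot do.

\section{Application example}\label{sec:example}

We take the generalized Van der Pol oscillator of \cite{gourc2025}, with $\beta=1$ and without the cubic stiffness:
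\begin{equation}
g=(\mu+x^2-x^4)v,\qquad f_1=\frac{a}{16}\left(8\mu+2a^2-a^4\right).
\end{equation}
On the branch $\tilde\mu=(\tilde a^4-2\tilde a^2)/8$ we have $f_{1a}=\tilde a^2(1-\tilde a^2)/4\leq1/16$. For $n=5$, the first two rules of Eq.~(\ref{eq:rules}) thus hold on the whole branch, including the fold at $\tilde a=1$, as soon as $\bar K_d>1/8$ and $\bar\omega_c>2\bar K_d$. The unstable part $0<\tilde a<1$ is a monotone graph, so every step within it has $\sigma G_\eta>0$.

At a point of the branch, the nonlinearity reduces to
\[
g=c_3\cos3\phi+c_5\cos5\phi,\qquad c_3=\frac{\tilde a^3(3\tilde a^2-4)}{16},\qquad c_5=-\frac{\tilde a^5}{16}.
\]

Consider first a locked sequence of the controller of \cite{gourc2025}, with the scaling of that paper. We write $K_d=\epsilon\bar K_d$ for its derivative gain. The inputs of its phase and arc integrators have zero mean over a period and oscillation $O(\epsilon)$. The target velocity is therefore sinusoidal up to $O(\epsilon^2)$. If $\Omega\to1$ is the frequency of the cycle, the fifth Fourier coefficients satisfy
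\[
(1-25\Omega^2+5i\Omega K_d)\,x_5=\epsilon g_5+O(\epsilon^3),\qquad u_5=-5i\Omega K_d\,x_5+O(\epsilon^3).
\]
The fifth harmonic of the control force thus has amplitude
\begin{equation}\label{eq:old}
\frac{5}{384}\,\bar K_d\,\tilde a^5\,\epsilon^2\,(1+o(1)).
\end{equation}

Consider now the controller (\ref{eq:new}), also with five states. On its cycle,
\[
a'=\frac\epsilon2\left[c_3\cos2\phi+(c_3+c_5)\cos4\phi+c_5\cos6\phi\right]+O(\epsilon^2).
\]
By Eq.~(\ref{eq:osc}), each filter stage integrates the zero mean part of its input and multiplies it by $\omega_c$, up to one higher order in $\epsilon$. The mean of $e$ is $O(\epsilon^6)$ by Eq.~(\ref{eq:mean}). After four stages,
\begin{equation}\label{eq:newforce}
u=-\frac{\bar K_d\bar\omega_c^4}{2}\,\epsilon^6\cos\phi\left[\frac{c_3}{2^5}\sin2\phi+\frac{c_3+c_5}{4^5}\sin4\phi+\frac{c_5}{6^5}\sin6\phi\right]+O(\epsilon^7).
\end{equation}

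To give an idea of the constants, take $\tilde a=1$, $\epsilon=0.1$ and $K_d=0.2$, as in the computation at the fold in \cite{gourc2025}, and $\omega_c=0.5$ in the new controller. The leading term of Eq.~(\ref{eq:old}) is $2.6\times10^{-4}$, and that of Eq.~(\ref{eq:newforce}) is below $1.4\times10^{-6}$. These numbers are evaluations of the asymptotic formulas, not results of a simulation.

\section{Conclusion}

We have found the optimal order of invasiveness for analytic continuation controllers with bounded gains on a weakly nonlinear oscillator. On an unstable branch, and for almost every perturbation (\ref{eq:family}) of high enough degree, the following holds.
\begin{itemize}
\item For a short arclength step, $n$ states and gains independent of the system give at best $\epsilon^{n+1}$.
\item Gains fitted to the system give at best $\epsilon^{n+2}$.
\item Derivative feedback with a gain of order $\epsilon$ gives at best $\epsilon^2$, with or without adaptive filters.
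\end{itemize}
The first bound is attained by the filtered amplitude controller, which works at every transversal intersection, folds included. It is tuned as follows.
\begin{itemize}
\item The gain $K_d$ is positive and exceeds twice the growth rate $\epsilon f_{1a}$ of the uncontrolled cycle.
\item The cutoff frequency exceeds $(n-1)K_d/2$.
\item The gain $K_i$ is small, and its sign selects the direction of continuation.
\end{itemize}
Since there is no phase loop, these rules contain no counterpart of the maximal amplitude found in \cite{gourc2025}.

The results are asymptotic in $\epsilon$ for fixed $n$. They concern local stability and periodic steady states, and the new controller requires the velocity as well as the displacement. The lower bound says nothing about gains that become unbounded as $\epsilon\to0$. Measurement noise and additional modes are not modelled, and they will limit the number of filter stages that is useful in an experiment.

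\end{document}
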